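# Optimal improvement of power variation estimators for a noisy subordinated Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volatility, kurtosis and higher cumulants of a subordinated Brownian motion with an unknown clock are commonly estimated by power variations. We ask whether these estimators can be improved for all clocks at once, and by how much. Over general symmetric pure-jump Lévy processes, power variations cannot be improved at all. Under subordination, every even power variation is inadmissible at every horizon $T$. For the variance, a correction by the realized kurtosis attains the second-order minimax risk $3\sigma^4\kappa/T-4\sigma^4\kappa^2/T^2$, where the constant $4$ is sharp. The best uniform reduction of the mean-squared error has exact order $T^{-2}(\log T)^{2k-2}$ for the cumulant of order $2k$, and $T^{-2}(\log T)^2$ for the kurtosis. Two-scales versions of the estimators recover these gains under microstructure noise as the sampling frequency grows.

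## 1 Introduction

In this paper we determine how far power variation estimators can be improved in a semiparametric subordinated Brownian motion (SBM). Such a process is a Brownian motion run on an independent Lévy clock of unknown law. Its main parameters are the variance per unit time, $\sigma^2$, and a kurtosis parameter $\kappa$. Their method of moment estimators (MMEs) are built from the variations of orders two and four.

Figueroa-López and Lee (2017) made these estimators robust to additive noise by the two-scales technique of Zhang, Mykland and Aït-Sahalia (2005). They also reported a mean-squared error (MSE) of order $o(T^{-1})$ on the horizon $[0,T]$, which would beat the MMEs computed without noise. That rate does not hold (see Section 3), but the claim suggests a question. The MMEs make no use of subordination. *Is there an estimator that beats them for every clock, and what is the largest gain that can be guaranteed?*

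In many mixture models, sample moments are efficient to first order (Tierney and Lambert, 1984), so the question concerns finite horizons and second-order terms. Two classical devices are relevant. A sample variance can be improved by a factor depending on the kurtosis, when the latter is known (Searls and Intarapanich, 1990). A sample mean can be improved by Winsorizing the largest observation. Fuller (1991) proved this for Weibull laws heavier than the exponential, and Rivest (1994) studied other skewed laws. Our estimators adapt these two ideas. Our impossibility results follow the approach to second-order minimaxity of Levit (1980) and Bickel (1981); see Golubev and Levit (1996) for a nonparametric problem. We know of no earlier determination of the optimal gain for subordinated processes or Gaussian scale mixtures.

Let $\hat\sigma^2$ and $\hat\kappa$ be the MMEs based on the noise-free path, so that $\mathrm{MSE}(\hat\sigma^2)=3\sigma^4\kappa/T$. We show that, for every clock and every $T$,

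$$
\mathrm{MSE}\left(\hat\sigma^2\Big(1-\frac{2\hat\kappa}{T}\Big)\right)\le \frac{3\sigma^4\kappa}{T}-\frac{4\sigma^4\kappa^2}{T(T+16\kappa)} .
$$

No estimator can replace $4$ by a larger constant, even if only large values of $T/\kappa$ are considered. For the cumulant of order $2k\ge4$ and for $\kappa$, the optimal gains have the respective orders

$$
\frac{(\sigma^2\kappa)^{2k}}{T^2}\Big(\log\frac T\kappa\Big)^{2k-2}
\qquad\text{and}\qquad
\frac{\kappa^4}{T^2}\Big(\log\frac T\kappa\Big)^{2}.
$$

The logarithms have the following origin. The least favorable perturbation for the $2k$-th cumulant multiplies the Lévy measure by $e^{px^{2k}}$. For $k\ge2$ this leaves the class of SBMs immediately. It can nevertheless be imitated inside the class for $|p|$ up to order $(\log(T/\kappa))^{1-k}$, by letting the mixing density solve a heat equation of order $k$. The optimal gain is governed by the inverse square of this range.

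Section 2 fixes the model. Section 3 shows that a uniform improvement requires both bias and a restriction on the Lévy measure. Section 4 presents the estimators, their optimality and their noise-robust versions. Section 5 gives an exact numerical example. The longer proofs are in the Appendix.

## 2 The model and the observations

We work with the symmetric model of Figueroa-López and Lee (2017, Section 4),

$$
X_t=\sigma W(\tau_t),\qquad \mathbb E\tau_t=t,\qquad \operatorname{Var}\tau_t=\kappa t,\qquad \sigma,\kappa\in(0,\infty).
$$

Here $W$ is a standard Brownian motion and $\tau$ is an independent subordinator with no drift and Lévy measure $\rho$. A *model* is a pair $(\sigma,\rho)$, and both components are unknown.

Let $\Pi$ be the image of $T\rho$ under $v\mapsto\sigma^2v$. Every nonzero measure on $(0,\infty)$ with $\int(v+v^2)\Pi(dv)<\infty$ arises in this way. The natural scale and the effective horizon are

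$$
s:=\sigma^2\kappa=\frac{\int v^2\,\Pi(dv)}{\int v\,\Pi(dv)},\qquad
h:=\frac T\kappa=\frac{(\int v\,\Pi(dv))^2}{\int v^2\,\Pi(dv)}. \tag{2.1}
$$

Let $Y_1\ge Y_2\ge\cdots$ be the squared jumps of $X$ on $[0,T]$, completed by zeros if there are finitely many. The positive ones form a Poisson process whose mean measure has tail

$$
N(y)=\int\mathbb P(vZ^2>y)\,\Pi(dv),\qquad Z\sim\mathcal N(0,1).
$$

Write $V_k=\sum_jY_j^k$ for the variation of order $2k$, and $c_{j}$ for the $j$-th cumulant of $X_1$. Then

$$
\mathbb EV_k=Tc_{2k}=(2k-1)!!\int v^k\,\Pi(dv),\qquad \operatorname{Var}V_k=Tc_{4k}.
$$

In particular, $c_2=\sigma^2$ and $c_4=3\sigma^4\kappa$.

The noisy observations are

$$
\widetilde X_i=X_{i\delta}+\varepsilon_i,\qquad i=0,\dots,n,\qquad\delta=T/n. \tag{2.2}
$$

The $\varepsilon_i$ are i.i.d., centered and independent of $X$, with moments of all orders.

By an *estimator* we mean any measurable function of the path $(X_t)_{t\le T}$ and of an independent random element whose law does not depend on the model. Our impossibility results therefore cover every procedure based on (2.2).

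## 3 Moment estimators

With the convention $0/0=0$, the MMEs based on the whole path are

$$
\hat c_{2k}=\frac{V_k}T,\qquad\hat\sigma^2=\frac{V_1}T,\qquad\hat\kappa=\frac{TV_2}{3V_1^2}.
$$

If $\vartheta$ is one of these parameters and $\hat\vartheta$ is its MME, the gain of an estimator $\tilde\vartheta$ is

$$
\operatorname{Gain}(\tilde\vartheta):=\mathbb E(\hat\vartheta-\vartheta)^2-\mathbb E(\tilde\vartheta-\vartheta)^2 .
$$

We shall use the Esscher transform for Poisson measures: weighting the law of the path by $e^{pV_k}/\mathbb Ee^{pV_k}$ changes its Lévy measure $\nu$ into $e^{px^{2k}}\nu(dx)$.

**Proposition 3.1.** *An estimator of $\sigma^2$ that is unbiased in every model has variance at least $3\sigma^4\kappa/T$ in every model.*

**Proof.** Write the estimator as $\hat\sigma^2-g$, and fix a model in which its variance is finite. For $p\le0$, the measure $e^{px^2}\nu(dx)$ is again a mixture of centered normal laws, so it defines a model. Hence $\mathbb E[ge^{pV_1}]=0$. Differentiating at $p=0-$ shows that $g$ is uncorrelated with $\hat\sigma^2$. $\square$

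This applies to the unbiased two-scales estimator of Figueroa-López and Lee (2017). The term $3\sigma^4\kappa/T$ appears in Theorem 4.3 of their arXiv version but is missing from Proposition 4.5, from which the rate $o(T^{-1})$ is deduced.

For general Lévy processes, biased estimators do not help either. The next result follows from the method of Blyth (1951).

**Proposition 3.2.** *Let $k\ge1$. Suppose that an estimator of $c_{2k}$ has nonnegative gain for every symmetric pure-jump Lévy process with $c_{4k}<\infty$. Then it equals $\hat c_{2k}$ almost surely under each of them.*

## 4 Improved moment estimators

### 4.1 The volatility

Let $\hat\sigma_n^2$ and $\hat\kappa_n$ be the MMEs with $V_k$ replaced by $\sum_{i=1}^n(X_{i\delta}-X_{(i-1)\delta})^{2k}$. The case $n=\infty$, $\delta=0$ stands for the estimators of Section 3. Define

$$
\check\sigma_n^2:=\hat\sigma_n^2\Big(1-\frac{2\hat\kappa_n}T\Big),\qquad \check\sigma^2:=\check\sigma^2_\infty. \tag{4.1}
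$$

**Theorem 4.1.** *For every model, every $T>0$ and every $1\le n\le\infty$,*

$$
\mathrm{MSE}(\check\sigma_n^2)\le\mathrm{MSE}(\hat\sigma_n^2)-\frac{4\sigma^4(\kappa+\delta)^2}{T\,(T+16(\kappa+\delta))}.
$$

The same correction works conditionally on the clock.

**Proposition 4.2.** *Suppose that the $n<\infty$ increments are independent $\mathcal N(0,v_i)$ variables, with arbitrary variances that are not all zero. As an estimator of $\sum_iv_i$, the statistic $T\check\sigma_n^2$ has strictly smaller MSE than the realized variance $T\hat\sigma_n^2$.*

Thus (4.1) also improves the estimation of the elapsed business time $\sigma^2\tau_T$. The same holds for the integrated variance in a driftless stochastic volatility model without leverage.

### 4.2 Higher cumulants and the kurtosis

At higher orders, we move the largest term of the variation halfway to the second largest. Put $D_k=Y_1^k-Y_2^k$ and

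$$
\check c_{2k}:=\frac{V_k-D_k/2}{T},\qquad\check\kappa:=\frac{T\,(V_2-D_2/2)}{3V_1^2}. \tag{4.2}
$$

**Theorem 4.3.** *Let $k\ge1$. For every model with $c_{4k}<\infty$ and every $T>0$,*

$$
\operatorname{Gain}(\check c_{2k})\ge\frac{\mathbb ED_k^2}{4T^2}>0. \tag{4.3}
$$

*If moreover $h\ge e^8$, then*

$$
\mathbb ED_k^2\ge\frac{k^2}{32e}\,s^{2k}\Big(\frac{\log h}4\Big)^{2k-2}. \tag{4.4}
$$

Inequality (4.3) is a Poisson counterpart of Fuller's result. The bound (4.4) makes the gain uniform over all clocks.

For the ratio $\kappa$, some control of the tails is needed. Adding to $\Pi$ a mass $\eta$ at the point $\eta^{-2/3}$ changes the law of the path by at most $\eta$ in total variation, while $\kappa\to\infty$ as $\eta\to0$. A downward correction of $\hat\kappa$ then has negative gain. We therefore fix finite constants $B_j\ge7^j$ and require

$$
\int v^j\rho(dv)\le B_j\,\kappa^{j-1},\qquad j\ge3. \tag{4.5}
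$$

Every clock with all moments satisfies (4.5) for some $(B_j)$. A single sequence serves for all variance gamma and normal inverse Gaussian models.

**Theorem 4.4.** *There are constants $C$ and $H_0$, depending only on $(B_j)$, such that every model satisfying (4.5) and $h\ge H_0$ has*

$$
\operatorname{Gain}(\check\kappa)\ge\frac{\kappa^4(\log h)^2}{C\,T^2}.
$$

### 4.3 Optimal size of the gain

The best gains that can be guaranteed when $h\ge H$ are

$$
\Gamma_k(H):=\sup_{\tilde c_{2k}}\ \inf_{h\ge H,\ c_{4k}<\infty}\frac{T^2\operatorname{Gain}(\tilde c_{2k})}{s^{2k}},\qquad
\Gamma_{\rm kur}(H):=\sup_{\tilde\kappa}\ \inf_{h\ge H,\ (4.5)}\frac{T^2\operatorname{Gain}(\tilde\kappa)}{\kappa^4}.
$$

The suprema run over all estimators, and the infima over the indicated models. By rescaling time, these quantities do not depend on $T$. Our main result is the following.

**Theorem 4.5.**

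1. *For every $H>0$, $\ \dfrac{4H}{H+16}\le\Gamma_1(H)\le4$.*
2. *For each $k\ge2$, $\ \Gamma_k(H)\asymp(\log H)^{2k-2}$ as $H\to\infty$.*
3. *$\Gamma_{\rm kur}(H)\asymp(\log H)^2$ as $H\to\infty$.*

Here $\asymp$ means that the ratio lies between positive constants depending only on $k$ or on $(B_j)$. The lower bounds come from (4.1) and (4.2), which involve no tuning parameter. We do not determine the sharp constants in parts 2 and 3.

### 4.4 Estimators under microstructure noise

Choose $K=K_n$ with $K/n\to0$ and $K^2/n\to\infty$. Define two-scales variations recursively by

$$
\hat m_j=\frac1n\sum_{i=0}^{n-1}(\widetilde X_{i+1}-\widetilde X_i)^{2j},\qquad
\widetilde V_j=\frac1K\sum_{i=0}^{n-K}\Big\{(\widetilde X_{i+K}-\widetilde X_i)^{2j}-\hat m_j\Big\}-\sum_{l=1}^{j-1}\binom{2j}{2l}\hat m_{j-l}\widetilde V_l .
$$

For $j=1,2$, these are minor variants of the statistics of Zhang et al. (2005) and Figueroa-López and Lee (2017).

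To estimate the two largest jumps, let $\bar X_j$ be the average of the $j$-th block of $K$ consecutive observations, and put $S_j=(\bar X_{j+1}-\bar X_{j-1})^2$. Let $\widetilde Y_1=\max_jS_j$, attained at $j^*$, and let $\widetilde Y_2=\max_{|j-j^*|>2}S_j$.

Substitute $\widetilde V_j,\widetilde Y_1,\widetilde Y_2$ into $\check\sigma^2$, $\check c_{2k}$ and $\check\kappa$. Project the results onto $[0,|\widetilde V_1|/T]$, $[0,|\widetilde V_k|/T]$ and $[0,T/3]$, respectively. Set all three to zero if $\widetilde V_1\le(n/K^2)^{1/4}$.

**Theorem 4.6.** *Fix $T$, an integer $k\ge2$ and a model with $\mathbb E\tau_1^{4k}<\infty$. As $n\to\infty$, the three estimators just defined converge in $L^2$ to $\check\sigma^2$, $\check c_{2k}$ and $\check\kappa$. In particular, their gains converge to the noise-free gains.*

Hence, for all large $n$, the noisy estimators of $\sigma^2$ and $c_{2k}$ beat the MMEs computed from the entire noise-free path. The same is true for $\kappa$ under the conditions of Theorem 4.4. How large $n$ must be depends on the model and on the noise.

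## 5 Numerical illustration

The gain of $\check\sigma^2$ is explicit for a Poisson clock. The path then has a Poisson($h$) number $M$ of independent $\mathcal N(0,s)$ jumps. Given $M\ge1$, the variable $V_1/s$ is $\chi^2_M$ and is independent of $V_2/V_1^2$. This yields

$$
\frac{T^2\operatorname{Gain}(\check\sigma^2)}{s^2}=\mathbb E\left[\frac{8h}{M+2}-\frac{4M(3M+32)}{3(M+4)(M+6)}\right].
$$

The table evaluates this formula for $\kappa=0.5$ days, the value that Figueroa-López and Lee (2017) report for Intel.

| $T$ (days) | $h$ | Bound $4h/(h+16)$ | Exact $T^2\operatorname{Gain}/s^2$ | Reduction of the MSE |
|---|---|---|---|---|
| 1 | 2 | 0.44 | 2.70 | 45% |
| 5 | 10 | 1.54 | 3.58 | 12% |
| 21 | 42 | 2.90 | 3.80 | 3% |

## Appendix A Proofs

### A.1 Proof of Proposition 3.2

All our impossibility results use the following variant of the van Trees inequality (cf. Gill and Levit, 1995).

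**Lemma A.1.** *Let $(\mathbb P_p)_{p\in I}$, with $I$ a compact interval, have positive densities that are $C^1$ in $p$, with score $\dot\ell_p$. Suppose that*

$$
\hat\vartheta-\vartheta(p)=\gamma(p)\,(\dot\ell_p-\mathcal E_p),
$$

*where $\gamma>0$ is continuous and $\sup_p\mathbb E_p(\dot\ell_p^2+\mathcal E_p^2)<\infty$. Let an estimator have gain $G(p)\ge0$ on $I$. Then, for every Lipschitz $\varphi$ vanishing at the endpoints of $I$,*

$$
\int_I\frac{G\varphi^2}\gamma\,dp\le\int_I\gamma\,\mathbb E_p(2\varphi'+\varphi\,\mathcal E_p)^2\,dp .
$$

**Proof.** Write the estimator as $\hat\vartheta-g$, so that $G=2\gamma\,\mathbb E_p[g(\dot\ell_p-\mathcal E_p)]-\mathbb E_pg^2$. Since $G\ge0$, the function $\mathbb E_pg^2$ is bounded. Fubini's theorem and integration by parts in $p$ give $\int\varphi^2\mathbb E_p[g\dot\ell_p]=-2\int\varphi\varphi'\mathbb E_pg$. The left side of the claim therefore equals

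$$
\int_I\mathbb E_p\big[-2\varphi g\,(2\varphi'+\varphi\mathcal E_p)-(\varphi g)^2/\gamma\big]\,dp .
$$

Completing the square finishes the proof. $\square$

To prove the proposition, write the estimator as $\hat c_{2k}-g$. The gain of $\hat c_{2k}-g/2$ is half the gain of $\hat c_{2k}-g$ plus $\mathbb Eg^2/4$. It is thus at least $\mathbb Eg^2/4$.

Suppose first that $\nu$ has bounded support. The family $e^{px^{2k}}\nu(dx)$ is defined for all real $p$ and has score $V_k-\mathbb E_pV_k$. Apply the lemma to $\hat c_{2k}-g/2$ with $\gamma=1/T$, $\mathcal E_p=0$ and $\varphi=1-|p|/m$ on $[-m,m]$. This gives

$$
\int_{-m}^m\varphi^2\,\mathbb E_pg^2\,dp\le\frac{32}{mT^2}.
$$

Letting $m\to\infty$ shows that $\mathbb E_pg^2=0$ for almost every $p$. The laws are equivalent, so $g=0$ almost surely under $\nu$.

For general $\nu$, condition on the event that no jump exceeds $m$ in absolute value. The conditional law corresponds to the restriction of $\nu$ to $[-m,m]$, and the probability of the event tends to one. $\square$

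### A.2 Proofs of Section 4.1

**Proof of Theorem 4.1.** Let $J_i$ be the squared increments, or the squared jumps if $n=\infty$. Put $Q=\sum J_i$, $R=\sum J_i^2$ and $g=R/Q$. Then $T\check\sigma_n^2=Q-\frac23g$, and

$$
G:=\tfrac94T^2\big\{\mathrm{MSE}(\hat\sigma_n^2)-\mathrm{MSE}(\check\sigma_n^2)\big\}=3\operatorname{Cov}(Q,g)-\mathbb Eg^2 .
$$

*Step 1: a differential inequality.* For $u>0$, let $L(u)=\mathbb Ee^{-uQ}$ and

$$
M_j(u)=n\,\frac{\mathbb E[J_1^je^{-uJ_1}]}{\mathbb Ee^{-uJ_1}}\quad(n<\infty),\qquad
M_j(u)=-\int y^je^{-uy}\,dN(y)\quad(n=\infty).
$$

Then $L'=-M_1L$ and $M_j'=-M_{j+1}+M_1M_j/n$. Each $M_j(u)$ is an integral, against a positive measure in $v$ that does not depend on $j$, of

$$
\mathbb E\big[(vZ^2)^je^{-uvZ^2}\big]=\frac{(2j-1)!!}{\sqrt{1+2uv}}\Big(\frac v{1+2uv}\Big)^j .
$$

By the Cauchy–Schwarz inequality, $M_1M_3\ge\frac53M_2^2$. With $r=M_2/M_1$, we obtain

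$$
w:=-r'=\frac{M_3}{M_1}-r^2\ge\frac23r^2 .
$$

Put $\mu=M_1(0)=\sigma^2T$ and $r_0=r(0)=3\sigma^2(\kappa+\delta)$. Since also $-rM_1\le M_1'\le0$, we have

$$
r(u)\le\bar r(u):=\frac{r_0}{1+\frac23r_0u},\qquad \mu e^{-r_0u}\le M_1(u)\le\mu,\qquad L(u)\ge e^{-\mu u}. \tag{A.1}
$$

*Step 2: an exact formula for $G$.* All integrals below are over $u\in(0,\infty)$. By independence, or by the Mecke formula if $n=\infty$,

$$
\mathbb E\Big[e^{-uQ}\sum_iJ_i^a\Big]=LM_a,\qquad
\mathbb E\Big[e^{-uQ}\sum_{i\ne l}J_i^aJ_l^b\Big]=\big(1-\tfrac1n\big)LM_aM_b .
$$

From $Q^{-1}=\int e^{-uQ}du$ we get $\mathbb Eg=\int LM_2=-\int rL'=r_0-\int Lw$. As $\mathbb E[Qg]=\mathbb ER=\mu r_0$, it follows that

$$
\operatorname{Cov}(Q,g)=\mu\int Lw . \tag{A.2}
$$

Next,

$$
R^2=Q\sum_iJ_i^3-\sum_{i\ne l}J_iJ_l^3+\sum_{i\ne l}J_i^2J_l^2 .
$$

After division by $Q^2$, each of the three terms is at most $R$ and is therefore integrable. Using $Q^{-2}=\int ue^{-uQ}du$ and $M_1M_3-M_2^2=M_1^2w$, we find

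$$
\mathbb Eg^2=\int L\big\{M_1(w+r^2)-(1-\tfrac1n)uM_1^2w\big\}.
$$

Hence

$$
G=\int L\big\{3\mu-M_1+(1-\tfrac1n)uM_1^2\big\}w-\int LM_1r^2 . \tag{A.3}
$$

*Step 3: comparison with $\bar r$.* By (A.1), the coefficient of $w$ in (A.3) is at least

$$
\Phi(u):=e^{-\mu u}\big\{2\mu+(1-\tfrac1n)\mu^2ue^{-2r_0u}\big\}.
$$

Differentiation shows that $\Phi'<0$. Consequently,

$$
\int\Phi w=\Phi(0)r_0+\int\Phi'r\ \ge\ \Phi(0)r_0+\int\Phi'\bar r=\frac23\int\Phi\bar r^2 .
$$

Similarly,

$$
\int LM_1r^2\le-\int L'\bar r^2=r_0^2+\int L\,(\bar r^2)'\le\mu\int e^{-\mu u}\bar r^2 .
$$

Put $\epsilon=r_0/(3\mu)=(\kappa+\delta)/T\ge1/n$. The last two bounds and $\bar r^2\ge r_0^2e^{-4r_0u/3}$ give

$$
G\ge\int e^{-\mu u}\bar r^2\Big\{\frac\mu3+\frac23\big(1-\tfrac1n\big)\mu^2ue^{-2r_0u}\Big\}
\ge r_0^2\left\{\frac1{3(1+4\epsilon)}+\frac{2(1-1/n)}{3(1+10\epsilon)^2}\right\}.
$$

The last bracket is at least $1/(1+16\epsilon)$. For $\epsilon\ge1/2$, its first term suffices. For $\epsilon<1/2$, use $1/n\le\epsilon$ and

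$$
(1-\epsilon)(1+4\epsilon)(1+16\epsilon)-(1-2\epsilon)(1+10\epsilon)^2=\epsilon(1-16\epsilon+136\epsilon^2)>0 .
$$

Thus $G\ge r_0^2/(1+16\epsilon)$, which is the assertion. $\square$

**Proof of Proposition 4.2.** Keep the notation $Q,g,L$. Put $A_j(u)=\sum_i(v_i/(1+2uv_i))^j$ and $\mu=A_1(0)$. Then $L'=-A_1L$, and (A.2) holds with $r=3A_2/A_1$. Since $A_2^2\le A_1A_3$,

$$
w=12\frac{A_3}{A_1}-6\frac{A_2^2}{A_1^2}\ge\frac{6A_3}{\mu}.
$$

Also $g^2\le Q^{-1}\sum J_i^3$, so $\mathbb Eg^2\le15\int LA_3$. Therefore $3\operatorname{Cov}(Q,g)-\mathbb Eg^2\ge3\int LA_3>0$. $\square$

### A.3 Proofs of Section 4.2

We use the Harris–FKG inequality (Last and Penrose, 2017, Theorem 20.4). It states that two square-integrable functionals of a Poisson process have nonnegative covariance if neither decreases when a point is added. We call such functionals increasing.

Polar coordinates give Craig's formula,

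$$
\mathbb P(Z^2>z)=\frac2\pi\int_0^{\pi/2}e^{-z/(2\sin^2\phi)}\,d\phi .
$$

It shows that $\mathbb P(Z^2>z)\ge e^{-z}/2$. Since mixtures of log-convex functions are log-convex, it also shows that $z\mapsto N(z^{1/k})$ is log-convex for every $k\ge1$.

**Lemma A.2.** *Assume that $c_{4k}<\infty$. Then $\operatorname{Cov}(V_k,D_k)\ge\frac12\mathbb ED_k^2$. Moreover, $\operatorname{Cov}(F,D_k)\ge0$ whenever $F=\sum_jf(Y_j)\in L^2$, with $f$ nondecreasing and $f(0)=0$.*

**Proof.** Let $\mathcal G=\sigma(Y_2,Y_3,\dots)$. Put $N^*(y)=N(y)$ for $y>0$, and $N^*(0)=1+N(0)$. The Poisson property gives

$$
\mathbb P(Y_1>y\mid\mathcal G)=\min\{1,\,N(y)/N^*(Y_2)\}. \tag{A.4}
$$

Thus $\mathbb P(D_k>z\mid\mathcal G)=N((Y_2^k+z)^{1/k})/N^*(Y_2)$. By the log-convexity above, this is nondecreasing in $Y_2$ and log-convex in $z$.

The first property shows that $\mathbb E[D_k\mid\mathcal G]$ is increasing. So is the $\mathcal G$-measurable functional $V_k-D_k=2Y_2^k+Y_3^k+\cdots$. Hence $\operatorname{Cov}(V_k-D_k,D_k)\ge0$, that is, $\operatorname{Cov}(V_k,D_k)\ge\operatorname{Var}D_k$.

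The second property shows that $\bar F(z)=\mathbb P(D_k>z)$ is log-convex. As $\bar F(0)\le1$, we get $\bar F(a+b)\ge\bar F(a)\bar F(b)$. Integrating over $a,b>0$ yields $\frac12\mathbb ED_k^2\ge(\mathbb ED_k)^2$. This proves the first claim.

For the second, $\operatorname{Cov}(F,D_k\mid\mathcal G)\ge0$, because both variables are nondecreasing in $Y_1$. By (A.4), $\mathbb E[F\mid\mathcal G]$ is increasing. The two conditional means therefore also have nonnegative covariance. $\square$

**Proof of Theorem 4.3.** We have $T^2\operatorname{Gain}(\check c_{2k})=\operatorname{Cov}(V_k,D_k)-\frac14\mathbb ED_k^2$. Lemma A.2 gives (4.3).

For (4.4), rescale so that $s=1$. Then $\int v\,\Pi(dv)=\int v^2\,\Pi(dv)=h$. For $0<a<b$, we have $\mathbb P(Y_2\le a,\ Y_1>b)=N(b)e^{-N(a)}$. Hence

$$
\mathbb ED_k^2=2k^2\iint_{0<a<b}(ab)^{k-1}N(b)e^{-N(a)}\,da\,db . \tag{A.5}
$$

Put $y_0=\frac14\log h\ge2$.

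Suppose first that $N(y_0)\ge1$, and choose $y_1\ge y_0$ with $N(y_1)=1$. Since $N(1)\le\int_0^\infty N=h$, the chord of $\log N$ over $[1,y_1]$ has slope at least $-\log h/(y_0-1)\ge-8$. By convexity, $N(b)\ge e^{-8(b-y_1)}$ for $b\ge y_1$. Restricting (A.5) to $a\ge y_1$ gives $\mathbb ED_k^2\ge k^2y_0^{2k-2}/(32e)$.

Suppose now that $N(y_0)<1$. Restricting (A.5) to $a\ge y_0$ and $b\ge2y_0$ gives

$$
\mathbb ED_k^2\ge \frac{k^2y_0^{2k-2}}e\int_{2y_0}^\infty bN(b)\,db .
$$

Since $\int_{v<1/2}v^2\,\Pi(dv)\le h/2$, the last integral is at least

$$
\int_{v\ge1/2}v^2\,\Pi(dv)\int_{4y_0}^\infty z\,\mathbb P(Z^2>z)\,dz\ \ge\ \frac h4e^{-4y_0}=\frac14 .
$$

Thus (4.4) holds in both cases. $\square$

**Proof of Theorem 4.4.** Put $\mu=\mathbb EV_1$, $U=V_1/\mu-1$, and

$$
\gamma=\frac T{3\mu^2}=\frac{\kappa^2}{3Ts^2},\qquad\xi=V_2-\mathbb EV_2-6s\,(V_1-\mu).
$$

Define $\zeta$ by

$$
\hat\kappa-\kappa=\gamma\,(\xi+\zeta). \tag{A.6}
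$$

Rescale again so that $s=1$ and $\mu=h$. All bounds below are uniform under (4.5), as $h\to\infty$.

Each cumulant of $V_1$ and $V_2$ is $O(h)$. Hence $\|U\|_q=O(h^{-1/2})$ and $\|\xi\|_q=O(h^{1/2})$ for every $q$. In particular, the complement of $\Omega=\{|U|\le1/10\}$ has probability smaller than any power of $1/h$.

On $\Omega$, we have $\xi+\zeta=(\xi-3hU^2)/(1+U)^2$. Everywhere, $|\xi+\zeta|\le h^2+3h$, because $0\le\hat\kappa\le T/3$. It follows that

$$
\|\zeta\|_2=O(1). \tag{A.7}
$$

Write $D=D_2$ and $\widetilde D=h^2D/V_1^2\le h^2$. Then

$$
\gamma^{-2}\operatorname{Gain}(\check\kappa)=\mathbb E[\widetilde D(\xi+\zeta)]-\tfrac14\mathbb E\widetilde D^2 .
$$

On $\Omega$, we have $|\widetilde D-D|\le CD|U|$ and $\widetilde D^2\le1.6D^2$. The complement contributes $o(1)$, by Hölder's inequality and $\|D\|_4\le\|V_2\|_4=O(h)$. Since $\|U\xi\|_2=O(1)$, we obtain

$$
\gamma^{-2}\operatorname{Gain}(\check\kappa)\ge\mathbb E[D\xi]-0.4\,\mathbb ED^2-C\|D\|_2-o(1). \tag{A.8}
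$$

Let $f(y)=y^2/10-6y$. Let $F$ and $F_0$ be the sums of $f(Y_j)$ over $Y_j>60$ and over $Y_j\le60$, respectively. By Lemma A.2,

$$
\mathbb E[D\xi]=0.9\operatorname{Cov}(D,V_2)+\operatorname{Cov}(D,F)+\operatorname{Cov}(D,F_0)\ge0.45\,\mathbb ED^2+\operatorname{Cov}(D,F_0).
$$

The variable $D\mathbf 1_{\{Y_2>60\}}$ is independent of $F_0$. Therefore

$$
|\operatorname{Cov}(D,F_0)|\le O(h^{3/2})\,\mathbb P(Y_2\le60)^{1/4}.
$$

The Cauchy–Schwarz inequality gives $\Pi([1/2,\infty))\ge(h/2)^2/(B_4h)$, so $N(60)\ge h/C$. The last probability is thus exponentially small in $h$.

The right side of (A.8) is now at least $\mathbb ED^2/20-C\|D\|_2-o(1)$. The result follows from (4.4). $\square$

### A.4 Proof of Theorem 4.5

The lower bounds follow from Theorems 4.1, 4.3 and 4.4. For the upper bounds, we construct one-parameter families of models with $h\ge H$. We may assume that the estimator has gain $G(p)\ge0$ throughout the family, since otherwise there is nothing to prove.

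**Part 1.** Take $T\nu_p(dx)=Ae^{px^2}dx$ for $p\in[-P,-1]$. The clock is Poisson, with $s=1/(2|p|)$ and $h=A\sqrt{\pi/|p|}$. Thus $h\ge H$ for $A$ large. The score is $V_1-\mathbb E_pV_1$.

Let $\varphi(p)=|p|^{1/2}\sin(\pi\log|p|/\log P)$. It satisfies $-\varphi''=(\frac14+\pi^2/\log^2P)\varphi/p^2$. Lemma A.1 gives

$$
\int T^2G\varphi^2\le4\int\varphi'^2=\Big(4+\frac{16\pi^2}{\log^2P}\Big)\int s^2\varphi^2 .
$$

Letting $P\to\infty$ proves that $\Gamma_1(H)\le4$.

For the other two parts we need a positive local solution of the heat equation of order $k\ge2$. For $|a|\le1/2$ and $\Theta>0$, define

$$
\omega_q(a)=\frac\Theta{2\pi i}\int_{-i}^ie^{\Theta\psi(z)}\,dz,\qquad\psi(z)=az+\frac{z^2}2+qz^k .
$$

This function is real by conjugation. It satisfies $\partial_q\omega_q=\Theta^{1-k}\partial_a^k\omega_q$.

**Lemma A.3.** *There are $q_0,C>0$, depending only on $k$, such that for all large $\Theta$, all $|q|\le q_0$ and all $|a|\le1/2$,*

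$$
C^{-1}\sqrt\Theta\,e^{-\Theta a^2}\le\omega_q(a)\le C\sqrt\Theta\,e^{-\Theta a^2/3},\qquad|\partial_a^j\omega_q(a)|\le C\Theta^j\omega_q(a)\quad(j\le k).
$$

**Proof.** Choose $q_0$ so that $|\psi''-1|\le0.1$ on the disc $|z|\le2$. Then $\psi$ has a unique critical point $z_*$ in $[-2,2]$, and

$$
|z_*|\le\frac{|a|}{0.9},\qquad-\frac{a^2}{1.8}\le\psi(z_*)\le-\frac{a^2}{2.2}.
$$

Taylor's formula gives $\operatorname{Re}\psi(x+iy)\le\psi(x)-0.45y^2$ in the disc.

Deform the contour into the segments joining $-i$, $z_*-i$, $z_*+i$ and $i$. Since $\psi\le0$ between $0$ and $z_*$, on the two horizontal segments we have $\operatorname{Re}\psi\le-0.45\le\psi(z_*)-0.3$.

On the vertical segment, substitute $z=z_*+ix/\sqrt\Theta$. The integrand, divided by $e^{\Theta\psi(z_*)}$, is bounded in modulus by $e^{-0.45x^2}$. It equals $\exp\{-\psi''(z_*)x^2/2+O(|x|^3/\sqrt\Theta)\}$. Hence, uniformly in $a$ and $q$,

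$$
\omega_q(a)=\sqrt{\frac\Theta{2\pi\psi''(z_*)}}\;e^{\Theta\psi(z_*)}\,(1+o(1)).
$$

This proves the two-sided bound. Each derivative in $a$ inserts a factor $\Theta z$. Taking absolute values on the same contour proves the remaining bound. $\square$

**Part 2.** Take $\Theta=24\log H$ and $p_0=q_0\Theta^{1-k}$. For $|p|\le p_0$, put $q=p\Theta^{k-1}$ and

$$
\lambda_p(y)=\int_{-1/2}^{1/2}e^{-(1+a)y}\omega_q(a)\,da,\qquad T\nu_p(dx)=AH\lambda_p(x^2)\,dx .
$$

By Lemma A.3, this is a positive mixture of centered normal laws with variances in $[1/3,1]$. Its total mass is comparable to $AH$. By (2.1), it defines a model with $s\in[1/3,1]$, and $h\ge H$ once the constant $A$ is large enough.

Since $\partial_p\omega_q=\partial_a^k\omega_q$, integrating by parts $k$ times gives

$$
\partial_p\lambda_p(y)=y^k\lambda_p(y)+\beta_p(y),\qquad
\beta_p(y)=\sum_{j=0}^{k-1}y^{k-1-j}\Big[e^{-(1+a)y}\partial_a^j\omega_q(a)\Big]_{a=-1/2}^{a=1/2}.
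$$

Let $b(y)$ be the sum of the values of $e^{-(1+a)y}\omega_q(a)$ at $a=\pm1/2$. Lemma A.3 yields

$$
b(y)\le C\sqrt\Theta\,H^{-2}e^{-y/2},\qquad|\beta_p(y)|\le C(y+\Theta)^{k-1}b(y),\qquad\lambda_p(y)\ge\frac{b(y)}{C(y+\Theta)}.
$$

The last bound holds because the logarithmic derivative in $a$ of the integrand is at most $C(y+\Theta)$ in absolute value. Consequently,

$$
AH\int_{\mathbb R} e^{x^2/4}\,\frac{\beta_p(x^2)^2}{\lambda_p(x^2)}\,dx\le \frac{C\Theta^{2k}}H\longrightarrow0. \tag{A.9}
$$

The score of this compound Poisson family is $V_k-\mathbb E_pV_k+\mathcal E_p$, where $\mathcal E_p$ is the compensated sum of $(\beta_p/\lambda_p)(Y_j)$ over the jumps. By (A.9), $\sup_p\mathbb E_p\mathcal E_p^2\to0$.

Apply Lemma A.1 with $\gamma=1/T$ and $\varphi(p)=\cos(\pi p/(2p_0))$. We obtain

$$
\inf_pT^2G(p)\le Cp_0^{-2}=O\big((\log H)^{2k-2}\big).
$$

Since $s\ge1/3$, part 2 follows.

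**Part 3.** Take $k=2$ in the preceding construction. For $|d|\le1/4$, consider the jump intensity $AHe^{-dx^2}\lambda_p(x^2)\,dx$. Its mixing variances lie in $[2/7,2]$, so they are at most $7s$, and (4.5) holds. For a large constant $A$, we have $H\le h\le CH$.

The scale $s=s(p,d)$ is a $C^1$ function bounded by $2$. For large $H$, the equation

$$
d'(p)=6s(p,d(p)),\qquad d(0)=0,
$$

therefore has a solution on $[-p_0,p_0]$ with $|d|\le12p_0\le1/4$.

Along this curve the score is $\xi+\mathcal E_p$, with $\xi$ as in (A.6). Again $\sup_p\mathbb E_p\mathcal E_p^2\to0$, by (A.9). By (A.6) and (A.7), Lemma A.1 applies with the remainder $\mathcal E_p-\zeta$, which is bounded in $L^2$ uniformly in $H$.

The factor $\gamma(p)=T/(3\mu^2)$ varies by at most a constant multiple along the curve. With the same $\varphi$ as before, we get $\inf_pG(p)/\gamma(p)^2\le Cp_0^{-2}=O((\log H)^2)$. Since $\gamma\asymp\kappa^2/T$, the proof is complete. $\square$

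### A.5 Proof of Theorem 4.6

*The variations.* Fix $j\le k$ and put $q=4k/j$. For a lag $L\in\{1,K\}$, write $x_i=X_{(i+L)\delta}-X_{i\delta}$ and $e_i=\varepsilon_{i+L}-\varepsilon_i$. The odd moments of $e_i$ vanish. Put $m_l=\mathbb Ee_i^{2l}$.

The $e_i$ split into two families of independent variables, according to the parity of $\lfloor i/L\rfloor$. Apply the Marcinkiewicz–Zygmund inequality to each family, conditionally on $X$. For $a+b=2j$, it gives $\|\sum_ix_i^a(e_i^b-\mathbb Ee_i^b)\|_q=O(\sqrt n)$. Hence

$$
\sum_{i=0}^{n-L}\big\{(x_i+e_i)^{2j}-m_j\big\}=\sum_{l=1}^j\binom{2j}{2l}m_{j-l}\sum_{i=0}^{n-L}x_i^{2l}+O_{L^q}(\sqrt n). \tag{A.10}
$$

The statistic $L^{-1}\sum_ix_i^{2l}$ is an average of realized variations over $L$ grids. Their mesh tends to zero, and their endpoints tend to $0$ and $T$. Along any such sequence of grids, the realized variation converges in probability to $V_l$.

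By Minkowski's inequality given the clock, the realized quadratic variation over any grid has $L^{4k}$ norm at most $\sigma^2\|Z^2\|_{4k}\|\tau_T\|_{4k}$. The variation of order $2l$ is at most its $l$-th power, and so is bounded in $L^{4k/l}$. The convergence therefore holds in $L^1$, uniformly over the grids, and passes to the average.

With $L=1$, (A.10) now gives $\|\hat m_j-m_j\|_q=O(n^{-1/2})$. Take $L=K$ and recall that $\sqrt n/K\to0$. Induction on $j$ and Hölder's inequality show that $\widetilde V_j\to V_j$ in probability and that $\widetilde V_j$ is bounded in $L^{4k/j}$. On the event $\{V_1=0\}$, (A.10) gives $\widetilde V_1=O_{\mathbb P}(\sqrt n/K)$. The indicator of $\{\widetilde V_1\le(n/K^2)^{1/4}\}$ thus converges in probability to that of $\{V_1=0\}$.

*The largest jumps.* By Chebyshev's inequality and $n/K^2\to0$, the block averages of the noise tend to zero uniformly, in probability.

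Fix $\eta>0$. The path has finitely many jumps larger than $\eta$ in absolute value, almost surely all inside $(0,T)$. Once they are removed, the oscillation of the path over any three consecutive blocks is eventually at most $2\eta$.

Each removed jump affects at most three consecutive differences $\bar X_{j+1}-\bar X_{j-1}$. It enters one with weight $1$ and the others with weights in $[0,1]$. The index distance between different removed jumps tends to infinity. Letting $\eta\to0$, we obtain $(\widetilde Y_1,\widetilde Y_2)\to(Y_1,Y_2)$ in probability.

The three estimators therefore converge in probability to the stated limits. The projections make them bounded in $L^4$, so they converge in $L^2$. $\square$
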